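# How Flat Can a Polynomial Boundary Be? Limits on Identifying the Structural Constant of a Gaussian Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian probability of a distant set $\{z_1\ge z+f(x)\}$, $x\in\mathbb R^n$, depends on the exponent $s$ at which the volume of $\{f\le t\}$ vanishes. Nagaraj, Xu, Pasupathy and Ghosh build an estimator around $s$, and propose to obtain $s$ from a linear program when $f$ is a polynomial. We ask how far this step can be improved, for nonnegative polynomials whose sublevel sets shrink to the origin. For quartics we prove that the smallest possible $s$ is $\Theta(\log\log n)$, although the linear program always returns at least $n/4$. Its worst-case ratio is therefore $\Theta(n/\log\log n)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm improves this ratio by more than a constant factor. In every fixed degree the smallest $s$ tends to infinity with $n$. However, it is $O(\log^*n)$ in degree 8, and this upper bound descends one level of the inverse Ackermann hierarchy each time the degree doubles. In these degrees the corresponding ratios, beginning with a small constant times $n/\log^*n$, are NP-hard to achieve.

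## 1 INTRODUCTION

We study Gaussian tail probabilities of the form
$$\alpha(z)=\mathbb P\{Z_1\ge z+f(Z_2,\dots,Z_d)\},\qquad z\to\infty,$$
where $Z$ is standard normal and $f\ge0$ is a known polynomial in $n=d-1$ variables. We call $f$ *admissible* if $f(0)=0$ and $f(x_\nu)\to0$ forces $x_\nu\to0$. The cross-sections of the rare set then shrink to its dominating point $(z,0,\dots,0)$. Convexity is not assumed.

This is the translation regime of Nagaraj et al. (2016), with unit cost. Their analysis uses the shrinking of the cross-sections when it replaces the transverse Gaussian density by its value at the origin. It rests on an expansion $\operatorname{vol}\{f\le t\}\sim\eta t^s$. The *structural constant* $s$ is an input to their full-information estimator, and it sets the polynomial efficiency of their partial-information estimator. In singularity theory $s$ is called the real log canonical threshold.

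Two questions arise. How small can $s$ be, given the degree and the dimension? How accurately can $s$ be found in polynomial time?

### 1.1 Two Natural Approximations

The simplest guess is $s=n/2$, which is correct when the Hessian of $f$ at the origin is positive definite. Nagaraj et al. (2016, Section 3.2.1) propose instead
$$s_{\rm LP}(f)=\min\Big\{\sum_jw_j:\ \nu\cdot w\ge1\text{ for every monomial }x^\nu\text{ occurring in }f\Big\}.$$
This is the Newton polyhedron value. Varchenko (1976) showed that it is exact under a nondegeneracy condition and can fail otherwise. See Greenblatt (2010) and Jaudon (2026) for further results of this kind, and Collins et al. (2013) for a general formula based on resolution of singularities. The following bounds are elementary.

**Theorem 1.** *If $f$ is admissible and has degree at most $k$, then $s(f)\le s_{\rm LP}(f)$ and $n/k\le s_{\rm LP}(f)\le n/2$.*

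*Proof.* Every monomial of $f$ has degree at least two, so $w_j=1/2$ is feasible. Since $f$ vanishes identically on no axis, it contains a pure power of each variable. Hence feasible points have $w_j\ge1/k$. For feasible $w$, small $c$ and $t\le1$, the box $\{|x_j|\le ct^{w_j}\}$ lies in $\{f\le t\}$. ∎

Let $\sigma_k(n)$ be the infimum of $s(f)$ over admissible $f$ of degree at most $k$ in $n$ variables. By Theorem 1, the worst-case ratio $s_{\rm LP}/s$ lies between $n/(k\sigma_k(n))$ and $n/(2\sigma_k(n))$.

### 1.2 Summary and Key Insight

Write $\lambda_1(n)\asymp\log\log n$, $\lambda_2(n)\asymp\log^*n$, $\lambda_3,\dots$ for the inverse Ackermann rates defined in Section 2. The table lists our results. Its constants depend only on the degree.

| Degree $k$ | Smallest exponent $\sigma_k(n)$ | Worst ratio $s_{\rm LP}/s$ | Ratio unattainable in polynomial time |
|---|---|---|---|
| $4$ | $\Theta(\log\log n)$ | $\Theta(n/\log\log n)$ | $cn/\log\log n$, unless $\mathrm{FPT}=\mathrm W[1]$ |
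| $8$ | $O(\log^*n)$ | $\Omega(n/\log^*n)$ | $cn/\log^*n$, unless $\mathrm P=\mathrm{NP}$ |
| $2^{h+1}$, $h\ge2$ | $O(\lambda_h(n))$ | $\Omega(n/\lambda_h(n))$ | $cn/\lambda_h(n)$, unless $\mathrm P=\mathrm{NP}$ |
| any fixed $k$ | tends to $\infty$ | $o(n)$ | |

For quartics both questions are thus settled up to constant factors, the second under the stated complexity assumption. For $k\ge5$ our upper and lower bounds on $\sigma_k$ do not match.

The construction starts from the fact that one squared equation adds only $1/2$ to $s$, however many variables it contains. We show that four quadratic equations suffice to replace an exponent $N$ by about $\sqrt N$. A whole system of equations can in turn be summed into one equation of twice the degree, and this produces the hierarchy. Chains of squared equations are a classical source of large Łojasiewicz exponents (see Kollár 1999). Here such chains are nested, so that almost none of their equations has to be paid for in full.

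For the lower bounds we write $f$ as a polynomial in forms of high rank. A large sublevel set then contains points where these forms vary independently, and such a point can be moved to a second zero of $f$. The rewriting is the regularization method of Schmidt (1985), Green and Tao (2009) and Ananyan and Hochster (2020). That method gives Ackermann-type bounds, and our examples show that in this problem they cannot be avoided. The sharp quartic bound also needs a Łojasiewicz inequality that is sensitive to the ranks of the quadratics involved.

The standard lower bound in degree $k$ is $s\ge1/k$. It is attained by $x_1^k$, whose zero is not isolated. We know of no earlier lower bound on $\sigma_k(n)$, $k\ge4$, that grows with $n$, and of no earlier approximation threshold for $s$.

### 1.3 Paper Organization

Section 2 fixes notation and relates $s$ to estimation. Section 3 constructs the flat boundaries, Section 4 proves the lower bounds, and Section 5 treats polynomial-time approximation. Three proofs are deferred to the appendix.

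## 2 FLATNESS AND APPROXIMATION: NOTATION AND DEFINITIONS

**Definition 1 (Structural Constant).** A polynomial $f$ is *strict* if $f(0)=0$ and $f>0$ on a punctured neighborhood of the origin. For a sufficiently small closed ball $B$ about the origin, put $v_f(t)=\operatorname{vol}\{x\in B:f(x)\le t\}$ and
$$s(f)=\lim_{t\downarrow0}\frac{\log v_f(t)}{\log t}.$$

The limit exists because $v_f(t)\sim\eta t^s(\log 1/t)^m$ for some $\eta,s>0$ and some integer $m\ge0$ (Arnold et al. 1988). Admissible polynomials are strict, and for them the restriction to $B$ has no effect when $t$ is small.

**Definition 2 (Rates).** Put $\lambda_1(n)=\lceil\log_2\log_2n\rceil$ for $n\ge2$, and $\lambda_1(0)=\lambda_1(1)=0$. Let $\lambda_{h+1}(n)$ be the number of applications of $\lambda_h$ needed to bring $n$ to a value at most 1.

By induction, each $\lambda_h$ is nondecreasing, unbounded and $O(\log\log n)$.

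**Definition 3 (Approximation Ratio).** An algorithm has *ratio $r(n)$ in degree $k$* if, for all large $n$ and all admissible $f\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $k$, it returns $\hat s$ with $s(f)\le\hat s\le r(n)s(f)$. The input is the list of coefficients of $f$.

The partial-information estimator $\hat\alpha_{\mathcal E}$ of Nagaraj et al. (2016) is the importance sampler that draws $Z_1-z$ from the exponential law of rate $z$ and leaves the other coordinates unchanged. The next lemma restates their asymptotics in a form that allows logarithmic factors. Here $\phi$ is the standard normal density.

**Lemma 1.** *For admissible $f$, as $z\to\infty$,*
$$\alpha(z)=\phi(z)z^{-1-s(f)+o(1)},\qquad \mathbb E[\hat\alpha_{\mathcal E}^2]/\alpha(z)^2=z^{s(f)+o(1)}.$$

So $\sigma_k(n)$ is also the best exponent that the relative second moment of $\hat\alpha_{\mathcal E}$ can have on admissible boundaries of degree at most $k$.

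Constants in estimates as $t\to0$ or $\varepsilon\to0$ may depend on all the fixed data, including $n$ and the polynomials. They do not affect exponents.

## 3 THE CONSTRUCTION OF FLAT BOUNDARIES

### 3.1 Types and Programs

An admissible polynomial $P$ has *type $\sigma$* if, in some local analytic coordinates centered at the origin, $P=(1+o(1))\rho$. Here $\rho$ is a polynomial that is positive off the origin and satisfies
$$\rho(t^{a_1}x_1,t^{a_2}x_2,\dots)=t\rho(x)\quad(t>0),\qquad a_i>0,\quad \sum_ia_i=\sigma .$$
Scaling gives $v_P(t)\sim\eta t^\sigma$ with $\eta>0$.

A *program* is a list of polynomials $G_1,\dots,G_m$, called gates, with no constant or linear terms. The gate $G_i$ depends on the input variables and on further variables $w_1,\dots,w_{i-1}$. The *output* is the polynomial obtained from $G_m$ by successively substituting $w_i=G_i$. The *energy* is
$$E=\sum_{i<m}(w_i-G_i)^2+G_m^2,$$
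a polynomial in the inputs and the $w_i$. The program is *stable* if $E$ is admissible.

A single admissible gate is a stable program. Stability is preserved when an input is replaced by an admissible polynomial in fresh variables. It is also preserved when the output of one stable program is fed to an input of another, all other variables being distinct. Indeed, if the total energy tends to zero, stability of the second program sends the connecting variable to zero. The energy of the first program then tends to zero as well.

**Lemma 2.** *If a stable program has $m$ gates and its output has type $\sigma$, then its energy has type $(m-1+\sigma)/2$.*

*Proof.* Use the inputs $y$ and the errors $e_i=w_i-G_i$ as coordinates. This change is triangular. In these coordinates $G_m$ is a polynomial $H(y,e)$ with no constant or linear term, and $H(y,0)$ is the output. Near the origin $H(y,e)=H(y,0)+o(|e|)$, so $E=(1+o(1))(|e|^2+H(y,0)^2)$. ∎

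The following example is the building block.

**Example 1.** For $L\ge2$, $x\in\mathbb R$ and $u\in\mathbb R^L$, set $u_0=1$, $u_{L+1}=0$ and
$$\Gamma(x,u)=\sum_{j=1}^{L+1}(u_j-xu_{j-1})^2 .$$
Whatever the value of $L$, this is the output of four quadratic gates:
$$G_1=|u|^2,\quad G_2=\sum_{j=2}^Lu_ju_{j-1},\quad G_3=x^2,\quad G_4=|u|^2+x^2-2x(u_1+w_2)+w_1w_3 .$$
With $e_j=u_j-xu_{j-1}$ for $1\le j\le L$, we have
$$\Gamma=|e|^2+\Big(x^{L+1}+\sum_{j=1}^Le_jx^{L+1-j}\Big)^2=(1+O(|x|))\,(|e|^2+x^{2L+2})\quad(x\to0).\tag{1}$$
The first expression shows that $\Gamma$ vanishes only at the origin.

To check stability, note that $|u|^2+x^2\le C_L(1+\Gamma)$. For $|x|\le2$ this follows from $|u_j|\le2|u_{j-1}|+\sqrt\Gamma$. For $|x|\ge2$, downward induction on $|xu_{j-1}|\le|u_j|+\sqrt\Gamma$ gives $|u_j|\le\sqrt\Gamma$ for $j\ge1$, and then $|x|\le2\sqrt\Gamma$. If the energy tends to zero, it follows that $G_4=\Gamma+o(1+\Gamma)$, and hence $\Gamma\to0$. So $(x,u)$ stays bounded and tends to the origin, as does $w$.

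Finally, let $P(y)$ have type $\sigma$. By (1), $\Gamma(P(y),u)$ has type $L/2+\sigma/(2L+2)$. If $\sigma\le N$ and $L=\lceil\sqrt N\rceil$, this is at most $\lceil\sqrt N\rceil$. ∎

### 3.2 The Hierarchy

**Lemma 3.** *For each $h\ge1$ there is an integer $C_h\ge3$ with the following property. For every integer $N\ge3$ there is a stable program $\Pi_{h,N}$ with a distinguished input $x$ such that:*

*(i) it has at most $C_h\lambda_h(N)$ gates, each of degree at most $2^h$, and at most $C_h\sqrt N$ inputs;*

*(ii) substituting for $x$ any polynomial of type at most $N$ in fresh variables gives an output of type at most $C_h$.*

*Proof.* For $h=1$, concatenate copies of Example 1 along the sequence $N,\lceil\sqrt N\rceil,\dots$. The value 2 is reached within $\lambda_1(N)$ steps, and $O(\sqrt N)$ inputs are used.

Assume the statement for $h$, and let $E_N$ be the energy of $\Pi_{h,N}$. Regard $E_N$ as a single admissible gate, of degree at most $2^{h+1}$, with $O(\sqrt N)$ inputs. By Lemma 2, it takes any type at most $N$ to a type at most
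$$\varphi(N)=C_h(\lambda_h(N)+1).$$
There is $N_*\ge3$ such that $\varphi(N)\le N/2$ and $\varphi(\varphi(N))\le\lambda_h(N)$ for all $N>N_*$. Concatenate the gates $E_N,E_{\varphi(N)},E_{\varphi(\varphi(N))},\dots$, using at least one, until the bound on the type is at most $\max\{N_*,\varphi(N_*)\}$. This takes at most $2\lambda_{h+1}(N)+1$ gates and $O(\sqrt N)$ inputs. ∎

**Theorem 2.** *Fix $h\ge1$. For all large $n$ there is an admissible sum of squares $f_{h,n}\in\mathbb Z[x_1,\dots,x_n]$ of degree at most $2^{h+1}$ such that*
$$\operatorname{vol}\{f_{h,n}\le t\}\sim\eta t^s,\qquad \eta>0,\quad s\le C_h\lambda_h(n).$$
*It can be written down in time polynomial in $n$. It depends on a block $y$ of at least $n/2$ variables only through $|y|^2$.*

*Proof.* Feed the gate $|y|^2$ into $\Pi_{h,n}$, and let $f_{h,n}$ be the energy of the resulting program. There are $O(\sqrt n)$ variables other than $y$. Choose the dimension of $y$ so that the total is $n$. The type of $|y|^2$ is at most $n$, so Lemmas 2 and 3 apply. The construction is explicit and the degree is fixed. ∎

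These examples have no logarithmic factor, so they satisfy the volume expansion assumed by Nagaraj et al. (2016).

## 4 LOWER BOUNDS ON THE STRUCTURAL CONSTANT

In this section $f$ need only be strict. We fix $k\ge2$ and put $A=25k$.

### 4.1 Regular Systems of Forms

Following Birch (1962), the *rank* of a real form $P$ of degree $j\ge2$ is the codimension of $\{\nabla P=0\}$ in $\mathbb C^n$. For $j=2$ this is the matrix rank. A list of forms is *$M$-regular in degree $j$* if every nontrivial real combination of its members of degree $j$ has rank at least $M$. The condition is vacuous when there are no such members.

**Lemma 4 (Kazhdan et al. 2024).** *A real form of degree $j\ge2$ and rank $\rho$ is a sum of at most $2(j-1)\rho$ products of two real forms of positive degree.*

*Proof.* We recall the argument. Near a smooth point $a$ of a largest component, $\{\nabla P=0\}$ has equations $g_1,\dots,g_\rho$ with independent differentials. By Euler's identity $P$ vanishes on this set, so locally $P=\sum g_ih_i$. Since $\nabla P(a)=0$, every $h_i(a)=0$. The degree $j$ part of the Taylor expansion at $a$ is $P$ itself, and it is a sum of $(j-1)\rho$ products of complex forms. Take real parts. ∎

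The next two lemmas are proved in the appendix. For a vector $\mu$ indexed by a list of forms, $\mu^{(j)}$ denotes its entries at the forms of degree $j$.

**Lemma 5.** *Let $2\le j\le k$. Let $g_1,\dots,g_K$ be forms of degrees between 1 and $j$ that are $M$-regular in degree $j$. Fix $C_0$. The set of $x\in[-1,1]^n$ for which some $\mu\in\mathbb R^K$ satisfies*
$$|\mu|\le C_0,\qquad|\mu^{(j)}|\ge\varepsilon,\qquad\Big|\sum_a\mu_a\nabla g_a(x)\Big|\le C_0\varepsilon^A$$
*has volume $O(\varepsilon^{M-AK})$ as $\varepsilon\to0$.*

A polynomial $F$ with $F(0)=0$ has *error exponent $D$* if $\operatorname{dist}(y,F^{-1}(0))\le C|F(y)|^{1/D}$ for all real $y$ near the origin.

**Lemma 6.** *Let $F=\Phi(p_1,\dots,p_N)$ on $\mathbb R^L$, with $F(0)=0$ and $\deg\Phi\le\delta$. Suppose that each $p_a$ has degree at most two and that its quadratic part has rank $\rho_a$. Then $F$ has error exponent*
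$$D=(144\,\delta N^4)^{3N^2}(2L+4)\prod_a(2\rho_a+2)\prod_{a\le b}\big(4\min\{\rho_a,\rho_b\}+2\big).$$

The isolation of the zero enters through the following inequality.

**Lemma 7.** *Let $g=(g_1,\dots,g_K)$ be forms of degrees between 1 and $k$. Suppose that the linear ones are independent and that $g$ is $M$-regular in every degree $j\ge2$. If $F$ has error exponent $D$ and $f=F\circ g$ is strict, then*
$$\min\{M-AK,\ n\}\le3A^kD\,s(f).$$

*Proof.* We may assume $M>AK$. Put $\tau=t^{1/(3D)}$. Call $x\in B$ *degenerate* if $|\sum\mu_a\nabla g_a(x)|\le\tau$ for some unit vector $\mu$.

Define $\varepsilon_{k+1}=\tau$ and $\varepsilon_j=\varepsilon_{j+1}^{1/A}$ for $j=k,\dots,2$. Let $x$ be degenerate and $t$ small. Independence of the linear forms implies $|\mu^{(j)}|\ge\varepsilon_j$ for some $j\ge2$. Take the largest such $j$. Dropping the forms of higher degree changes the sum by $O(\varepsilon_{j+1})=O(\varepsilon_j^A)$. By Lemma 5, the degenerate points have volume $O(\tau^{(M-AK)/A^k})$.

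Now let $x\in B$ be nondegenerate with $f(x)\le t$. There is a zero $y$ of $F$ with $|y-g(x)|\le C\tau^3$. The derivative of $g$ at $x$ has a right inverse $J$ of norm at most $1/\tau$. On the ball $|w|\le2C\tau^3$, the map
$$w\mapsto w+y-g(x+Jw)$$
has derivative $O(\tau)$. It is therefore a contraction of that ball. Its fixed point gives $x'$ with $g(x')=y$ and $|x'-x|=O(\tau^2)$. Then $f(x')=0$, so $x'=0$ and $|x|=O(\tau^2)$.

Hence $v_f(t)=O(\tau^{(M-AK)/A^k}+\tau^{2n})$, which proves the claim. ∎

### 4.2 Boundaries of Any Fixed Degree

We write $f$ as a polynomial $F$ in a list of forms, called *generators*. The initial generators are the homogeneous parts $f_2,\dots,f_k$. Each variable of $F$ is weighted by the degree of its generator.

Suppose that a nontrivial combination of the generators of degree $j\ge2$ has rank less than $M$. By Lemma 4 we can remove one of these generators and add at most $4kM$ generators of lower degree. We call this a *move of degree $j$ at threshold $M$*. Moves keep the weighted degree of $F$ at most $k$.

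**Theorem 3.** *For every $k$ there is a primitive recursive function $N_k$ such that every strict polynomial of degree at most $k$ in $n$ variables satisfies $n\le N_k(\lceil s(f)\rceil)$. In particular, $\sigma_k(n)\to\infty$ as $n\to\infty$.*

*Proof.* Put $S=\lceil s(f)\rceil$. Apply Lemma 6 with the coordinates as the $p_a$. This gives an increasing elementary function $D(K)$ that is an error exponent for every polynomial of degree at most $k$ in at most $K$ variables that vanishes at the origin. Set
$$M(K)=AK+3A^kD(K)S+1,\qquad U(K)=K+4kM(K).$$

Keep a counter $K$, initially $k$, that bounds the number of generators. While a move at threshold $M(K)$ exists, make one of the smallest possible degree and replace $K$ by $U(K)$.

Starting from counter value $K$, the moves of degree at most $j$ are exhausted with the counter at most $T_j(K)$, where
$$T_1(K)=K,\qquad T_j(K)=(T_{j-1}\circ U)^{\circ K}\big(T_{j-1}(K)\big).$$
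Indeed, at most $K$ of these moves have degree exactly $j$, because none of them creates a generator of that degree. The process therefore stops with $K\le T_k(k)$. For fixed $k$, this bound is primitive recursive in $S$.

Discard the dependent linear generators and apply Lemma 7. By the choice of $M(K)$, the minimum in that lemma must be $n$. Thus $n\le3A^kD(T_k(k))S$. ∎

**Remark 1.** No single primitive recursive function serves for all $k$, even for large $n$. The inverses of the $\lambda_h$ form an Ackermann hierarchy, so Theorem 2 contradicts any such bound once $h$ is large enough.

### 4.3 Quartic Boundaries

**Theorem 4.** *There is an absolute constant $C$ such that every strict polynomial of degree at most four in $n$ variables satisfies*
$$n\le2^{2^{C\lceil s(f)\rceil}}.$$
*Consequently $\sigma_4(n)=\Theta(\log\log n)$.*

*Proof.* The second statement follows from the first and Theorem 2. Put $k=4$, $A=100$ and $S=\lceil s(f)\rceil$. Constants in $O(S)$ are absolute.

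Since $f\ge0$ near the origin and its Hessian is bounded there, $|\nabla f|^2\le C'f$ near the origin. Suppose that $f=F\circ g$ with $K$ generators of degree at most $j$, where $2\le j\le4$, and that $g$ is $M$-regular in degree $j$ for
$$M=AK+2AS+1.\tag{2}$$
Apply Lemma 5 with $\mu=\nabla F(g(x))$ and $\varepsilon=t^{1/(2A)}$. The exceptional set has volume $O(t^{S+1/(2A)})=o(v_f(t))$. For small $t$, on at least half of the volume of $\{x\in B:f\le t\}$ we therefore have
$$|\partial_aF(g(x))|\le t^{1/(2A)}\quad\text{for every generator }g_a\text{ of degree }j.\tag{3}$$

*Step 1: removing the quartic and cubic generators.* With generators $f_2,f_3,f_4$, the derivative of $F$ with respect to $f_4$ is 1. This contradicts (3) unless $f_4$ has rank $O(S)$. By Lemma 4, $f$ is then a polynomial in $O(S)$ generators of degree at most three.

Make moves of degree three at threshold (2), with $K$ the current number of generators, until none remains. There are $O(S)$ moves, and each multiplies $K+S$ by at most a constant. So $K\le2^{O(S)}$ at the end. Since $F$ has weighted degree at most four,
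$$f=\sum_{i=1}^{O(S)}\ell_i\,c_i+f_0 .$$
Here the $c_i$ are the cubic generators, the $\ell_i$ are affine functions of $x$, and $f_0$ involves only generators of degree at most two.

By (3), $|\ell_i|\le t^{1/(2A)}$ on half of the sublevel set. These sets shrink to the origin, so $\ell_i(0)=0$. Let $W$ be the common kernel of the $\ell_i$. It has codimension $O(S)$, and we are done if $W=\{0\}$. Otherwise, project that half of the sublevel set orthogonally onto $W$. The image has volume at least $cv_f(t)$ in $W$, and $f=O(t^{1/(2A)})$ on it. Hence $s(f|_W)\le2AS$.

It suffices to bound $\dim W$. Replace $f$ by $f|_W$, $n$ by $\dim W$, and $S$ by $2AS$. Now $s(f)\le S$, and $f$ has weighted degree at most four in $N_0\le2^{O(S)}$ generators of degree at most two.

*Step 2: reducing to $O(S)$ quadratics of large rank.* Make moves of degree two at threshold (2) until none remains. In each move, change basis so that the combination of low rank is itself a generator. Then retire it by writing it in terms of linear forms. There are at most $N_0$ moves, so the final list has $K\le2^{2^{O(S)}}$ members. It consists of $L_0$ linear forms $u$ and some quadratic forms $\gamma_i$.

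Let $p$ list the retired quadratics and the original linear generators. It has at most $N_0$ entries, all of them functions of $u$. The polynomial $f$ has weighted degree at most four in $(p,\gamma)$. Change basis among the $\gamma_i$ and complete squares to obtain
$$f=\sum_{i\le R}\pm q_i^2+\sum_{i>R}b_i\gamma_i+b_0,\qquad q_i=\gamma_i+b_i .$$
The $b_i$ are polynomials in $p$. Their weighted degree is at most two for $i\ge1$ and at most four for $i=0$.

By (3), the $q_i$ with $i\le R$ and the $b_i$ with $i>R$ are $O(t^{1/(2A)})$ on half of the sublevel set. The same then holds for $b_0$. In particular, all these polynomials vanish at the origin. Define
$$f^*=\sum_{i\le R}q_i^2+\Psi,\qquad\Psi=b_0^2+\sum_{i>R}b_i^2 .$$
Every zero of $f^*$ is a zero of $f$, so $f^*$ is strict. The bounds just obtained give $s(f^*)\le AS$.

Every nontrivial combination of the quadratic parts of the $q_i$ has rank at least $AK-L_0>2R$. For standard normal $X$, diagonalization and compactness give
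$$\big|\mathbb E\,e^{\mathrm i\,\omega\cdot q(X)}\big|=O\big((1+|\omega|)^{-R-1/2}\big),\qquad\omega\in\mathbb R^R.$$
Thus $q(X)$ has a bounded density, and $s(f^*)\ge R/2$. We conclude that $R\le2AS$.

*Step 3: finding a gap among the ranks.* Put $N=N_0+R$. Choose an integer $T\le2^{O(S)}$ with
$$2^T\ge\max\big\{(1152N^4)^{3N^2}(4L_0+2)^{2N^2},\ 3A^5S\big\},$$
and set $M_j=2^{10^{j+1}T}$.

Start with $j=0$. Suppose that a nontrivial combination of the quadratic parts of $q_{j+1},\dots,q_R$ has rank less than $M_j$. Change basis among these polynomials so that the combination is $q_{j+1}$, and increase $j$ by one. Such changes alter $f^*$ only by bounded factors. The procedure stops at some $j\le R$.

At that point the quadratic part of $q_i$ has rank less than $M_{i-1}$ for $i\le j$. The polynomials $p,q_1,\dots,q_j$ and the linear parts of all the $q_i$ are functions of
$$L\le L_0+M_0+\dots+M_{j-1}$$
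independent linear forms. Take as generators these linear forms and the quadratic parts of $q_{j+1},\dots,q_R$. They are $M_j$-regular in degree two. Their number $K'=L+R-j$ satisfies $2K'+4\le2^{2\cdot10^jT}$.

Write $f^*=F^*\circ g$ with these generators. Then $F^*$ is a polynomial of degree at most eight in at most $N$ functions on $\mathbb R^{K'}$. These are the entries of $p$, whose ranks are at most $L_0$, the polynomials $q_1,\dots,q_j$, and $R-j$ linear functions.

Apply Lemma 6 to $F^*$. The leading factor, together with all factors that involve a function other than $q_1,\dots,q_j$, contributes at most $2^T$. Each $q_i$ occurs in one single factor and is the earlier member of $j-i+1$ of the remaining pairs. Each of those factors is at most $4M_{i-1}+2\le2^{2\cdot10^iT}$. Therefore
$$\log_2D\le T+2\cdot10^jT+2T\sum_{i=1}^j(j-i+2)10^i\le8\cdot10^jT .$$
Lemma 7 now gives
$$\min\{M_j-AK',\ n\}\le3A^5SD\le2^{9\cdot10^jT}.$$
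The first entry of the minimum exceeds the right side. Hence $n\le2^{9\cdot10^RT}\le2^{2^{O(S)}}$. ∎

## 5 IDENTIFYING THE STRUCTURAL CONSTANT IN POLYNOMIAL TIME

We now modify the flat boundaries so that they stay flat only when a hard problem has a solution.

Let $Q=(Q_1,\dots,Q_m)$ be forms in $y$ of a common degree at most four. Call $Q$ *definite* if its only real zero is the origin. Call it *thick* if, for all small $\delta$, a fraction at least $c\delta^m$ of the unit sphere satisfies $|Q|\le\delta$.

We use two sufficient conditions for thickness. The first is that $Q$ has a zero on the sphere at which its gradients are independent. By Euler's identity the gradients are tangent to the sphere there, and the implicit function theorem applies. The second is that $m=1$ and $Q$ changes sign. In that case join a region where $Q>0$ to a region where $Q<0$ by a tube of arcs. Since $Q$ is Lipschitz, each arc spends length at least $c\delta$ in $\{|Q|\le\delta\}$.

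**Lemma 8.** *Let $y$ be the block in Theorem 2 and put $f=f_{h,n}+|Q(y)|^2$. Then $f$ is admissible. If $Q$ is definite, then $s(f)\ge n/16$. If $Q$ is thick, then $s(f)\le C_h\lambda_h(n)+m/2$.*

*Proof.* Admissibility is inherited from $f_{h,n}$. In the definite case $f\ge c|y|^8$ near the origin, and $y$ has at least $n/2$ coordinates.

In the thick case, the set $\{f_{h,n}\le t\}$ is invariant under rotations of $y$. For small $t$ it lies in $\{|y|\le1\}$, where $|Q(y)|\le|Q(y/|y|)|$. Polar coordinates give $v_f(2t)\ge ct^{m/2}v_{f_{h,n}}(t)$. ∎

The hypothesis $\mathrm{FPT}\ne\mathrm W[1]$ is equivalent to the statement that no algorithm decides whether an $N$-vertex graph has a $\kappa$-clique in time $g(\kappa)N^{O(1)}$ with $g$ computable (Downey and Fellows 1995).

**Theorem 5.** *There are constants $c_h>0$ for which the following hold.*

*(i) In degree four, the linear program has ratio $O(n/\log\log n)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm has ratio $c_1n/\lambda_1(n)$.*

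*(ii) Let $h\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $c_hn/\lambda_h(n)$ in degree $2^{h+1}$.*

*(iii) In every fixed degree, the linear program has ratio $o(n)$.*

*Proof.* The statements about the linear program follow from Theorems 1, 3 and 4.

*Hardness in (i).* Take a simple graph on $\{1,\dots,N\}$ and an integer $\kappa\ge2$. List its edges in both orientations as $e=(i_e,j_e)$, and put $\delta=1/(200N^2)$. Introduce scalars $x_0,p_1,\dots,p_\kappa$, a padding vector $y'$, and variables $x^{ab}_e$ for $1\le a<b\le\kappa$.

For each pair $a<b$, writing $x_e=x_e^{ab}$, require each of the five forms
$$\sum_ex_e^2-x_0^2,\quad\sum_ei_ex_e^2-p_ax_0,\quad\sum_ei_e^2x_e^2-p_a^2,\quad\sum_ej_ex_e^2-p_bx_0,\quad\sum_ej_e^2x_e^2-p_b^2$$
to have absolute value at most $\delta x_0^2$. Require also $|y'|^2\le x_0^2$. These conditions amount to $m\le5\kappa^2$ inequalities $B_i\ge0$, where the $B_i$ are quadratic forms. Add slack variables $\xi_i$ and set $Q_i=B_i-\xi_i^2$.

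Suppose there is a $\kappa$-clique. Let the $p_a$ be its vertices, let $x^{ab}$ indicate the edge $(p_a,p_b)$, and put $x_0=1$, $y'=0$. Then every $B_i>0$. We obtain a zero of $Q$ with every $\xi_i\ne0$. The gradients are independent there, so $Q$ is thick.

Conversely, consider any real zero of $Q$. If $x_0=0$, all variables vanish. Otherwise scale so that $x_0=1$. Then $|p_a|\le2N$, and for each pair $a<b$,
$$\sum_ex_e^2\big[(i_e-p_a)^2+(j_e-p_b)^2\big]\le2\delta(1+2N)^2\le0.09<\tfrac14\sum_ex_e^2 .$$
Some edge therefore has $|i_e-p_a|<1/2$ and $|j_e-p_b|<1/2$. The integers nearest to the $p_a$ form a $\kappa$-clique. So $Q$ is definite when no such clique exists.

Take $n=\max\{2^{2^{\kappa^2}},C\kappa^2N^2\}$ with $C$ a large constant. Choose the length of $y'$ so that the variables of $Q$ fill the block $y$. Then $m\le5\lambda_1(n)$, and Lemma 8 gives a quartic $f$ such that
$$s(f)\le(C_1+3)\lambda_1(n)\ \text{ if there is a clique},\qquad s(f)\ge n/16\ \text{ otherwise}.$$
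If $c_1<1/(16(C_1+3))$, an algorithm of ratio $c_1n/\lambda_1(n)$ separates the two cases. Its running time is $n^{O(1)}\le g(\kappa)N^{O(1)}$.

*Proof of (ii).* We use the standard quartic encoding of independent sets (compare Murty and Kabadi 1987). By Motzkin and Straus (1965), the minimum on the unit sphere of
$$P(y_1,\dots,y_N)=\sum_{i\le N}y_i^4+2\sum_{\{i,j\}\text{ an edge}}y_i^2y_j^2$$
is the reciprocal of the independence number. For $\kappa\ge2$ and $n=2N$ large, put
$$Q(y)=(2\kappa-1)P-2\Big(\sum_{i\le N}y_i^2\Big)^2+\sum_{i>N}y_i^4 .$$
This form is positive at the coordinate vectors. It changes sign if the graph has an independent set of size $\kappa$, and it is definite otherwise. The polynomial in Lemma 8 has degree at most $2^{h+1}$. Its exponent is at most $(C_h+1)\lambda_h(n)$ in the first case and at least $n/16$ in the second. Any $c_h<1/(16(C_h+1))$ will do. ∎

**Remark 2.** Theorem 5 concerns the exponent of Definition 1. Unlike Theorem 2, it does not assert that the volume expansions of its instances are free of logarithmic factors.

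## 6 APPENDIX

**Proof of Lemma 1.** Put $G(t)=\mathbb P\{f(Z_2,\dots,Z_d)\le t\}$ and $s=s(f)$. Admissibility gives $G(t)\sim(2\pi)^{-n/2}v_f(t)=t^{s+o(1)}$. The substitution $z_1=z+u/z$ gives
$$\alpha(z)=\frac{\phi(z)}z\int_0^\infty e^{-u-u^2/(2z^2)}G(u/z)\,du,\qquad
\mathbb E[\hat\alpha_{\mathcal E}^2]=\frac{\phi(z)^2}{z^2}\int_0^\infty e^{-u-u^2/z^2}G(u/z)\,du .$$
Both integrals equal $z^{-s+o(1)}$. For the lower bound, restrict to $1\le u\le2$. For the upper bound, use $G(t)\le C_\epsilon t^{s-\epsilon}$, which holds for all $t>0$ when $0<\epsilon<s$. ∎

**Proof of Lemma 5.** We first prove a uniform sublevel estimate. It is a crude real counterpart of the bound of de Fernex et al. (2004) on log canonical thresholds in terms of multiplicities.

Let $\mathcal P$ be a compact set of forms of degree $j$ and rank at least $M\ge1$. Let $P\in\mathcal P$, and let $H$ have degree less than $j$ and coefficients bounded by $\Lambda\ge1$. We claim that for $\delta\le1$,
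$$\operatorname{vol}\{x\in[-1,1]^n:|\nabla(P+H)(x)|\le\delta\}\le C\Lambda^M\delta^{M/(12j)},\tag{4}$$
where $C$ depends only on $\mathcal P$ and $M$.

By compactness, it suffices to treat $P$ near a fixed $P_0\in\mathcal P$. Choose generic real linear coordinates $x=(\xi,\zeta)$ with $\xi\in\mathbb R^M$. Then $\nabla P_0$ has no nonzero complex zero on $\{\zeta=0\}$. The same holds for $M$ generic real combinations of its components. Let $p_1,\dots,p_M$ be these combinations for $P+H$, regarded as polynomials in $\xi$ with $\zeta$ fixed. They have degree $\nu=j-1$. Their top forms depend only on $P$, and their other coefficients are $O(\Lambda)$.

Replace $p_i(\xi)$ by $\Lambda^{-\nu}p_i(\Lambda\xi)$. This costs a factor $\Lambda^M$ in volume and makes all coefficients bounded. It remains to bound the volume of $\{|p|\le C\delta\}$ in a fixed cube.

By Macaulay's theorem, $M$ forms of degree $\nu$ in $M$ variables with no nonzero common complex zero generate all forms of degree greater than $M(\nu-1)$. In each of the finitely many degrees needed below, choose a linear rule for this representation that is uniformly bounded near $P_0$. Repeated division then writes every polynomial $q$ of degree at most $12\nu M$ as
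$$q=\sum_\beta r_\beta\,p^\beta,\qquad\deg r_\beta\le M(\nu-1),$$
where the map $q\mapsto(r_\beta)$ is linear and uniformly bounded.

Requiring $r_\beta=0$ for all $|\beta|<M$ imposes at most
$$\binom{2M-1}M\binom{M\nu}M<4^M(3\nu)^M=(12\nu)^M$$
linear conditions. So some $q$ of unit coefficient norm, with degree less than $12\nu$ in each variable, satisfies them. On the set in question, $|q|\le C\delta^M$.

For a univariate polynomial $q$ of degree less than $N$, factorization and Hölder's inequality bound the integral of $|q|^{-1/N}$ over a fixed interval by $C\|q\|^{-1/N}$. Here $\|q\|$ is the largest absolute value of a coefficient. Apply this one variable at a time, with $N=12\nu$. The integral of $|q|^{-1/(12\nu)}$ over the cube is then bounded. Markov's inequality and integration over $\zeta$ prove (4).

To prove the lemma, take an $\varepsilon^A$-net of $\{\mu:|\mu|\le C_0,\ |\mu^{(j)}|\ge\varepsilon\}$ with $O(\varepsilon^{-AK})$ points. For each net point, apply (4) to $|\mu^{(j)}|^{-1}\sum_a\mu_ag_a$, with $\Lambda=O(\varepsilon^{-1})$ and $\delta=O(\varepsilon^{A-1})$. Since $A-1\ge24j$, each net point contributes volume $O(\varepsilon^M)$. ∎

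**Proof of Lemma 6.** As in D'Acunto and Kurdyka (2005), we bound the exponent through the degree of an algebraic curve. We compute that degree by eliminating the variables that enter only through quadratics, in the manner of Barvinok (1993) and Grigoriev and Pasechnik (2005).

*Reduction to a degree bound.* Assume $F\not\equiv0$ and put $V=F^2$. For a small fixed $r>0$ and small $\tau>0$, define
$$\psi(\tau)=\min\{|\nabla V(y)|^2:V(y)=\tau,\ |y|\le r\}.$$
Łojasiewicz's gradient inequality states that $|\nabla V|\ge cV^{\theta_0}$ near the origin for some $\theta_0<1$. Since $\psi$ is semialgebraic, $\psi(\tau)\sim c\tau^\theta$ with $\theta<2$.

Suppose that $\psi$ satisfies a nonzero polynomial equation in $(\tau,\psi)$ of degree at most $D$ in $\psi$. Two of its terms must have the same order in $\tau$. Hence $\theta$ is rational with denominator at most $D$, and $\theta\le2-1/D$. The gradient of $V^{1/(2D)}=|F|^{1/D}$ is then bounded below near the origin, away from the zero set. Gradient descent from a point $y$ near the origin reaches that set within length $C|F(y)|^{1/D}$. It remains to find the polynomial equation.

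*Counting critical points.* For $\xi=(y,w)\in\mathbb R^{L+1}$ and parameters $\tau,\Lambda,\epsilon$, put
$$H(\xi)=|\nabla V(y)|^2+\Lambda(V(y)-\tau)^2+\Lambda(|\xi|^2-r^2)^2+\epsilon|\xi|^2 .$$
Then $H=\Theta(q_1,\dots,q_{N'})$ with $\deg\Theta\le4\delta$ and $N'\le3N^2$. The list $q$ consists of the $p_a$, the inner products $\nabla p_a\cdot\nabla p_b$ for $a\le b$, and $|\xi|^2$. The ranks $\rho_i'$ of their quadratic parts are at most $\rho_a$, $2\min\{\rho_a,\rho_b\}$ and $L+1$, respectively.

Write $\sum_i\mu_i\nabla q_i(\xi)=J(\mu)\xi+b(\mu)$ and $\Delta(\mu)=\det J(\mu)$. Every minor of $J(\mu)$ has degree at most $\rho'_i$ in $\mu_i$.

Work over $\mathbb K=\mathbb R(\tau,\Lambda,\epsilon)$. Both $\det\nabla^2H$ and $\Delta(\nabla\Theta(q(\xi)))$ have leading term $(2\epsilon)^{L+1}$ in $\epsilon$, so neither is zero. Thus $\mathbb K(\xi)$ is a finite extension of $\mathbb K(\nabla H)$. Its degree is the number of solutions of $\nabla H(\xi)=\beta$ over $\overline{\mathbb K}$ for generic $\beta$, and all these solutions have $\Delta\ne0$.

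Through $\gamma=q(\xi)$, they correspond bijectively to the solutions with $\Delta(\mu)\neq0$ of
$$\mu=\nabla\Theta(\gamma),\qquad\Delta(\mu)^2\Big(\gamma_i-q_i\big(J(\mu)^{-1}(\beta-b(\mu))\big)\Big)=0\quad(1\le i\le N').$$
The latter solutions are therefore isolated. Each equation is polynomial, of degree at most $2\rho_i'+2$ in $\mu_i$ and at most $4\delta$ in each $\gamma_i$. The multihomogeneous Bézout theorem on $(\mathbb P^1)^{2N'}$ bounds the number of isolated solutions by
$$(2N')!\,(4\delta)^{N'}\prod_i(2\rho_i'+2)\le D .$$

*Passing to the limit.* There is thus a nonzero real polynomial $P(\tau,\Lambda,\epsilon,\beta,X)$, of degree at most $D$ in $X$, that vanishes identically when $\beta=\nabla H$ and $X=H-\xi\cdot\nabla H$. For $\Lambda>0$, the function $H-\beta\cdot\xi$ is coercive, locally uniformly in the parameters. Its minimum $m(\tau,\Lambda,\epsilon,\beta)$ is therefore continuous and satisfies $P(\tau,\Lambda,\epsilon,\beta,m)=0$.

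Take each coordinate of $\beta$ in turn, and then $\epsilon$. Divide $P$ by the largest power of that variable which divides it, and let the variable tend to zero. This leaves a nonzero equation for $m(\tau,\Lambda,0,0)$. As $\Lambda\to\infty$, the minimizers stay bounded and accumulate on $\{V=\tau,\ |\xi|=r\}$, so $m(\tau,\Lambda,0,0)\to\psi(\tau)$. The leading coefficient in $\Lambda$ is the required equation for $\psi$. ∎
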